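# Deflated Mean Embeddings for Minimax-Optimal Nonlinear Control in Any State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization for the kernelized nonlinear regulator (KNR), in which the next state is an unknown linear image of $d$ known features plus Gaussian noise in $\mathbb R^n$. For $T$ episodes of length $H$ with costs in $[0,1]$, Kakade et al. (2020) proved regret $\tilde O\big(\sqrt{d(d+n+H)H^3T}\big)$. They conjectured that the power of $H$ is nearly optimal and left the minimax rate open. We give an algorithm with regret $\tilde O(dH\sqrt T+d^3H^3)$ for every cost sequence fixed in advance, and we prove a lower bound of $\Omega(dH\sqrt T)$. The state dimension does not appear, even inside a logarithm, so the bound holds when there are far too few samples to estimate the dynamics. The algorithm estimates conditional expectations of value functions using ridge weights, as conditional mean embeddings do. It applies these weights to the observed states and counts the resulting estimation error as part of the process noise. We also obtain bounds free of $n$ for misspecified dynamics, infinite-dimensional features and unbounded costs.

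## 1 Introduction

In online control, an agent steers a system whose dynamics it does not know. It observes a state, applies an input, pays a cost and observes the next state. Every experiment has to be paid for, so performance is measured by *regret*, the excess cost over a controller that knows the dynamics.

The kernelized nonlinear regulator is a standard model for this problem beyond linear systems. Its state evolves as
$$x_{h+1}=W\phi(x_h,u_h)+\epsilon_h,$$
where the feature map $\phi$ is known, the matrix $W$ is unknown and the noise is Gaussian. Neither the features nor the costs need be continuous. The state can be much larger than the feature vector, as when a spatial field is driven by a few physical mechanisms. We ask for the optimal regret in this model, and in particular whether the size of the state affects it.

### 1.1 Related work

Mania et al. (2022) studied identification of such systems, and Kakade et al. (2020) studied regret. The LC³ algorithm of Kakade et al. plans optimistically over a confidence set for $W$ and attains the bound quoted in the abstract. It also handles infinite-dimensional features and unbounded costs. Related models and more general frameworks were analysed by Chowdhury and Gopalan (2019), Song and Sun (2021), Ren et al. (2022) and Chen et al. (2023). Wang et al. (2025) showed that likelihood-based optimism has the optimal dependence on the horizon. Their bound involves the metric entropy of the model class, which here is of order $nd$. All these analyses go through an accurate estimate of the transition law, and so pay a power of $n$.

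A different approach estimates only the conditional expectations needed for planning. Chowdhury and Oliveira (2020) express such expectations as ridge-weighted sums over observed next states. They prove that the associated *conditional mean embedding* concentrates under adaptive sampling, at a rate that does not involve the dimension of the next state. They then use it in optimistic value iteration. We seek a similarly dimension-free guarantee for the KNR.

Their result does not determine the regret of the KNR, for two reasons. First, it assumes that all optimistic value functions lie in a fixed ball of a reproducing kernel Hilbert space (RKHS). Second, it needs conditional expectations to be linear in the features. In the KNR they are nonlinear in $\phi$, so a second kernel must be placed on top of $\phi$. For a squared exponential kernel, the usual bound on the information gain is then $(\log TH)^{d+1}$.

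### 1.2 Contributions

We use ridge weights, as the mean embedding does, but average the states *before* embedding them. The average has a large Gaussian error. We reduce the variance of the model's noise by the variance of that error, so that the two together reproduce the true noise. Our results are as follows.

- We prove a variance-dependent concentration inequality for this *deflated* estimate under adaptive sampling (Theorem 1). It is free of $n$. It covers data-dependent value functions without a closure assumption or a cover of the value class.
- We give an algorithm with regret $\tilde O(dH\sqrt T+d^3H^3)$ for costs in $[0,1]$ (Theorem 2), and a lower bound $\Omega(dH\sqrt T)$ (Theorem 3). The minimax regret is therefore $\tilde\Theta(dH\sqrt T)$ for $T\ge d^4H^4$ and every $n$. Theorem 3 also shows that some dependence on $n$ is unavoidable if costs may be chosen after seeing past states.
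- We extend the upper bound to misspecified dynamics (Theorem 4), RKHS features (Corollary 1) and costs with only a second moment (Corollary 2).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|a\|_C^2=a^\top Ca$. For a $k\times k$ matrix $C\succeq0$, let $\mathcal G(C)$ be the law of an $n\times k$ matrix with independent $\mathcal N(0,C)$ rows. The vector $\xi\sim\mathcal N(0,I_n)$ is independent of everything else. The map $\operatorname{clip}$ projects onto $[0,1]$. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of the logarithm $\ell$ defined in (1), which does not involve $n$.

**Regret minimization in the KNR.** There are $T$ episodes of $H$ steps, and $N=TH$. States lie in $\mathbb R^n$. The input set $\mathcal U$ is finite, to avoid questions of measurable selection, and its size enters no bound. Write $z=(h,x,u)$ for a step, a state and an input. The next state has law
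$$P(\cdot\mid z)=\mathcal N(m(z),I_n).$$
A known noise level $\sigma$ reduces to this case by rescaling the state. We write $Pf(z)$ and $\operatorname{sd}(f)(z)$ for the mean and standard deviation of $f$ under $P(\cdot\mid z)$.

**Assumption 1.** For a known measurable map $\phi$ into the unit ball of $\mathbb R^d$ and known constants $B\ge1$ and $\zeta\ge0$, there is an unknown $W\in\mathbb R^{n\times d}$ with $\|W\|\le B$ and $\|m(z)-W\phi(z)\|\le\zeta$ for all $z$.

The KNR is the case $\zeta=0$. We carry $\zeta$ through the definitions for use in Section 4.3.

We work with rewards. At the start of episode $t$, the agent is given a measurable reward function $r^t$ and an initial state $x_1^t$, which may depend on the past. It then runs a policy $\pi^t$. Let $V_h^{t,\pi}(x)$ be the expected reward collected by $\pi$ from state $x$ at step $h$ onwards. Let $V_h^{t,\star}$ be its maximum over all policies, so that
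$$V_h^{t,\star}(x)=\max_u\,(r^t+PV_{h+1}^{t,\star})(h,x,u),\qquad V_{H+1}^{t,\star}=0 .$$
The regret is
$$\mathcal R(T)=\sum_{t=1}^T\big[V_1^{t,\star}(x_1^t)-V_1^{t,\pi^t}(x_1^t)\big].$$
We omit $t$ when the episode is clear.

**Assumption 2.** The functions $r^1,\dots,r^T$ are nonnegative and fixed before the interaction, and $V_h^{t,\star}\le1$ for all $t$ and $h$.

Costs $c\in[0,1]$ correspond to $r=(1-c)/H$. The bounds below must therefore be multiplied by $H$ to give those in the introduction.

## 3 Deflated embeddings of the transition distribution

We first describe the idea when $\zeta=0$ and the design is fixed. Suppose that we observe $x_i'=W\phi_i+\epsilon_i$ for deterministic features $\phi_i$. Take weights with $\sum_i\alpha_i\phi_i=\phi(z)$ and $s:=\|\alpha\|\le1$. Then $\sum_i\alpha_ix_i'\sim\mathcal N(W\phi(z),s^2I_n)$. Hence the random measure
$$\hat P(\cdot\mid z)=\mathcal N\Big(\sum\nolimits_i\alpha_ix_i',\ (1-s^2)I_n\Big)$$
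satisfies $\mathbb E\hat Pf=Pf$ for every bounded $f$. This is the classical unbiased estimate of a normal probability (Kolmogorov, 1950).

The variance of $\hat Pf$ is at most $s^2\operatorname{sd}(f)^2$, by the $L^2$ contraction recalled in Appendix A. Summing over an orthonormal basis shows that, for every kernel bounded by one, the mean embedding of $\hat P$ has mean squared RKHS error at most $s^2$. This holds even though the centre of $\hat P$ is at distance about $s\sqrt n$ from $W\phi(z)$.

In online control the design depends on the noise, and so does the value function to be integrated. The following construction deals with both difficulties.

### 3.1 Sample estimate

Fix $\delta\in(0,1)$ and set
$$\lambda=B^{-2},\qquad \eta=\frac1{4BdN^2},\qquad J=17B^3d^2N^2,\qquad \ell=\log(J/\delta).\tag{1}$$
At the start of an episode, let $(z_i,x_i')$ be all earlier transitions, and put
$$\phi_i=\phi(z_i),\qquad G=\sum\nolimits_i\phi_i\phi_i^\top,\qquad X=\sum\nolimits_ix_i'\phi_i^\top .$$

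**Rounding.** Round each entry of $G$ to the nearest multiple of $\lambda/d$, preserving symmetry, and add $2\lambda I$. The result $\Lambda$ satisfies
$$G+\lambda I\preceq\Lambda\preceq G+3\lambda I.\tag{2}$$
Let $a(z)$ be $\Lambda^{-1}\phi(z)$ with each coordinate rounded towards zero to a multiple of $\eta$. Then $Xa(z)=\sum_i\langle\phi_i,a(z)\rangle x_i'$. Up to rounding, these coefficients are the weights used by Chowdhury and Oliveira (2020).

**Padding.** Draw $\Xi\sim\mathcal G(2\Lambda-G)$ and set $Y=X+\Xi$. We will show that $Y$ can be treated as a draw from $W\Lambda+\mathcal G(2\Lambda)$ with $\Lambda$ fixed.

**Splitting.** Let $\kappa_0=4$ and $\kappa_1=\dots=\kappa_H=4H$. Draw independent $Z_j\sim\mathcal G(\kappa_j\Lambda)$ and set
$$Y_j=Y+Z_j-\sum_{k=0}^H\frac2{\kappa_k}Z_k,\qquad j=0,\dots,H.\tag{3}$$
This is Gaussian data fission (Leiner et al., 2025). It produces one precise copy $Y_0$ and $H$ noisier copies.

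The deflated estimate based on copy $j$ is
$$\hat P_jf(z)=\mathbb E_\xi\, f\Big(Y_ja(z)+\sqrt{\big(1-\kappa_j\|a(z)\|_\Lambda^2\big)_+}\ \xi\Big).\tag{4}$$

### 3.2 Concentration of the estimates

Define
$$q_1=9d\ell+2N\zeta^2,\qquad q_2=9d^2\ell+2N\zeta^2,\qquad \beta_1=6\sqrt{q_1},\qquad\beta_2=6\sqrt{Hq_2},$$
$$\varsigma(z)=\|\phi(z)\|_{\Lambda^{-1}}+2N^{-1/2},\qquad w_i(z)=\min\{1,\beta_i\varsigma(z)\}\quad(i=1,2).$$
Note that $w_1\le w_2$.

**Theorem 1 (Concentration of deflated embeddings).** *Let Assumption 1 hold, and fix an episode. Each of the following statements holds with probability at least $1-e^{-\ell}$.*

*(a) For a fixed measurable $f:\mathbb R^n\to[0,1]$,*
$$|\hat P_0f-Pf|\le w_1\operatorname{sd}(f)+w_1^2\quad\text{at every }z.$$

*(b) For a fixed $j$ and $f(x)=F\big(\Lambda,(Y_k)_{k\ne j},x\big)$, where $F$ is a fixed measurable map into $[0,1]$,*
$$|\hat P_jf-Pf|\le w_2\operatorname{sd}(f)+w_2^2\quad\text{at every }z.$$

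**Remark 1.** In part (b), $f$ may depend arbitrarily on $ndH$ numbers computed from the data. We pay only for describing the $d\times d$ matrix $\Lambda$. This resembles the description-length arguments of adaptive data analysis (Dwork et al., 2015), with the design described in place of the query.

**Proof sketch of Theorem 1.** A martingale with conditionally Gaussian increments becomes exactly Gaussian once it is padded to a deterministic quadratic variation. After a union bound over $\Lambda$, the copies can therefore be treated as independent. A change of measure in $\Xi$ absorbs the biases. The estimate (4) is then an Ornstein–Uhlenbeck average of $f$, and hypercontractivity bounds its tails in every dimension. For part (a), it is enough to fix the two vectors $a(z)$ and $\Lambda a(z)$, which replaces $d^2$ by $d$. The full proof is in Appendix B.1.

## 4 Exploration using deflated embeddings

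### 4.1 The Deflated Mean Embedding (DME) algorithm

Using copy $h$ for the backup at step $h$ gives the independence required by Theorem 1(b), but only with the large width $w_2$. We therefore compute a pessimistic value function $L$ from the noisy copies, and integrate it using the precise copy. The noisy copies then have to integrate only the small gap $D$ between the optimistic and pessimistic values.

**Algorithm 1 (DME).** In each episode, with $r=r^t$:

1. Form $\hat P_0,\dots,\hat P_H$ from all past transitions, using fresh randomness. Set $L_{H+1}=V_{H+1}=0$.
2. For $h=H,\dots,1$, put $D_{h+1}=|V_{h+1}-L_{h+1}|$ and compute, at $z=(h,x,u)$,
$$\begin{aligned}
\hat s&=\big(\hat P_h(L_{h+1}^2)-(\hat P_hL_{h+1})^2\big)^{1/2},\qquad \hat\nu=\big(\hat P_h(D_{h+1}^2)\big)^{1/2},\\
b&=w_1\hat s+3w_2\hat\nu+14w_2^2,\\
Q&=r+\hat P_0L_{h+1}+\hat P_hD_{h+1}+b,\\
V_h(x)&=\operatorname{clip}\max_uQ(h,x,u),\\
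L_h(x)&=\operatorname{clip}\max_u\,(r+\hat P_hL_{h+1}-2w_2)(h,x,u).
\end{aligned}$$
3. Run the policy $\pi_h(x)\in\arg\max_uQ(h,x,u)$, breaking ties in a fixed order.

The form of this backup draws on earlier work. Variance bonuses built from upper and lower values are due to Zanette and Brunskill (2019), following Azar et al. (2017). The split into a reference and a remainder follows Zhang et al. (2020). The use of a smaller confidence radius for the optimal value function follows He et al. (2023).

**Computational requirements.** Between episodes, DME stores only $G$ and $X$. Each episode requires dynamic programming with known Gaussian transition laws, and no optimization over a confidence set. Planning with arbitrary features and rewards is intractable in general, so our guarantees are statistical, as are those of LC³.

### 4.2 Regret bound for DME

Let $\mathbb E_t$ be the expectation over the trajectory $z_1^t,\dots,z_H^t$, given everything up to and including the choice of $x_1^t$ and $\pi^t$. Define
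$$v_t=\mathbb E_t\sum_{h=1}^H\operatorname{sd}(V_{h+1}^{t,\star})(z_h^t)^2,\qquad \mathcal V_T=\sum_{t=1}^Tv_t .$$

**Theorem 2 (Cumulative regret of DME).** *Let Assumptions 1 and 2 hold with $\zeta=0$. Then $\mathcal V_T\le2T$ and, with probability at least $1-\delta$,*
$$\mathcal R(T)=O\big(d\ell\sqrt{\mathcal V_T}+d^3H^2\ell^2\big).$$

Taking $\delta=1/(2T)$ gives expected regret $\tilde O(d\sqrt T+d^3H^2)$. The next result shows that the leading term is optimal, and that the rewards must be fixed in advance.

**Theorem 3 (Lower bounds).** *Let $\zeta=0$.*

*(a) Suppose that $n\ge1$, $d,H\ge2$, $T\ge d^2$ and $B\ge1+\sqrt{2\log(4H)}$. There are an input set, a feature map and a reward function with values in $[0,1/H]$, none depending on $h$ or $t$, such that every algorithm has $\mathbb E\mathcal R(T)\ge(d-1)\sqrt T/32$ for some $W$ with $\|W\|\le B$.*

*(b) Suppose that $r^t$ may depend on $W$ and on past states. For $d=1$, $H=2$, $B=\sqrt T$ and $n=T(T+1)$, every algorithm has worst-case expected regret $\Omega(T)$.*

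**Conversion to a PAC guarantee.** Fix the reward and the initial state, and return the policy of a uniformly random episode. By Markov's inequality, it is $\varepsilon$-optimal with constant probability after $\tilde O(d^2/\varepsilon^2+d^3H^2/\varepsilon)$ episodes.

**Remark 2.** For costs in $[0,1]$, our leading term is smaller than the bound for LC³ by the factor $\sqrt{H(d+n+H)/d}$, up to logarithms. For large $T$, the correct power of $H$ under the square root is thus two rather than the conjectured three. When $n\ge T$, the bound for LC³ exceeds the trivial bound $HT$, while ours is unchanged. A confidence set for $W$ remains valid for adaptively chosen costs. By Theorem 3(b), no analysis that also covers such costs can give Theorem 2.

**Proof sketch of Theorem 2.** Theorem 1 gives $L\le V^\star\le V$, and the regret of an episode is at most twice its expected total bonus. The part of the bonus involving $w_1$ is controlled by $v_t$. The gap $D$ is at most a constant times the expected sum of future widths, so the remaining part is quadratic in $w_2$. The elliptical potential argument then sums both parts. The full proof is in Appendix B.2, and Theorem 3 is proved in Appendix B.3.

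### 4.3 Robustness to model misspecification

**Theorem 4 (Cumulative regret under misspecification).** *Under Assumptions 1 and 2, $\mathcal V_T\le 2T$ and, with probability at least $1-\delta$,*
$$\mathcal R(T)=O\Big(\sqrt{d\ell\,(d\ell+N\zeta^2)\,\mathcal V_T}+dH^2\ell\,(d^2\ell+N\zeta^2)\Big).$$

Thus an error with $N\zeta^2=O(d)$ affects only the constants. This is enough to treat features in the unit ball of an RKHS, by a finite-dimensional approximation of the kind used for bandits by Takemori and Sato (2021). Define the maximum information gain
$$\gamma_N=\sup_{z_1,\dots,z_N}\tfrac12\log\det\big(I+B^2[\langle\phi(z_i),\phi(z_j)\rangle]_{i,j}\big),$$
where repeated points are allowed.

**Corollary 1 (RKHS features).** *Let $m=W\phi$, where $\phi$ takes values in the unit ball of a Hilbert space and $\|W\|\le B$, and let Assumption 2 hold. Put $d=\max\{1,\lceil2\gamma_N\rceil\}$. Run on a suitable $d$-dimensional projection of $\phi$, DME has regret $O(d\ell\sqrt T+d^3H^2\ell^2)$ with probability at least $1-\delta$.*

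**Corollary 2 (Unbounded costs).** *Let Assumption 1 hold with $\zeta=0$. Let the costs $c^t\ge0$ be fixed in advance. Suppose that the total cost of every policy from $x_1^t$ has second moment at most a known $V_{\max}$. Run on truncated costs, DME has regret $O\big(\ell\sqrt{d^3H^3V_{\max}T}\big)$ in the original costs, with probability at least $1-\delta$.*

Both corollaries are proved in Appendix B.4. We do not claim that the powers of $d$ and $H$ in Corollary 2 are optimal.

## 5 Conclusion

For bounded costs fixed in advance and $T\ge d^4H^4$, the minimax regret of the KNR is $dH\sqrt T$ up to logarithms, in every state dimension. The upper bound rests on an estimate that integrates the relevant value functions accurately without being close to the true transition law.

We have not determined the optimal additive term, which matters for small $T$ and for kernels whose information gain grows quickly. The construction also needs the noise to be Gaussian with known variance. Whether similar results hold for other noise laws remains open.

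## References

- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Z. Chen, C. J. Li, A. Yuan, Q. Gu and M. I. Jordan. A general framework for sample-efficient function approximation in reinforcement learning. *ICLR*, 2023.
- S. R. Chowdhury and A. Gopalan. Online learning in kernelized Markov decision processes. *AISTATS*, 2019.
- S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. arXiv, 2020.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.
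- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020. arXiv:2006.12466.
- A. N. Kolmogorov. Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1950.
- J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.
- H. Mania, M. I. Jordan and B. Recht. Active learning for nonlinear system identification with guarantees. *JMLR*, 2022.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- T. Ren, T. Zhang, C. Szepesvári and B. Dai. A free lunch from the noise: provable and practical exploration for representation learning. *UAI*, 2022.
- Y. Song and W. Sun. PC-MLP: model-based reinforcement learning with policy cover guided exploration. *ICML*, 2021.
- S. Takemori and M. Sato. Approximation theory based methods for RKHS bandits. *ICML*, 2021.
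- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.
- A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## Appendix A. Three Gaussian lemmas

Write $\mu_yf$ and $\operatorname{sd}_y(f)$ for the mean and standard deviation of $f$ under $\mathcal N(y,I_n)$.

The Ornstein–Uhlenbeck operators are defined by $\mathsf T_sg(x)=\mathbb E_\xi\, g(sx+\sqrt{1-s^2}\,\xi)$ for $s\in[0,1]$. We use three standard facts, with norms taken under $\mathcal N(0,I_n)$.

- $\mathsf T_s\mathsf T_{s'}=\mathsf T_{ss'}$.
- If $g$ has mean zero, then $\|\mathsf T_sg\|_2\le s\|g\|_2$. This holds because $\mathsf T_s$ multiplies Hermite polynomials of degree $k$ by $s^k$.
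- For $q\ge2$, $\|\mathsf T_{1/\sqrt{q-1}}\,g\|_q\le\|g\|_2$ (Nelson, 1973).

**Lemma 1 (Tails of a deflated estimate).** *Let $f$ be bounded, $q\ge2$, $0\le s\le q^{-1/2}$ and $U\sim\mathcal N(y,s^2I_n)$. With probability at least $1-e^{-q}$,*
$$\big|\mathbb E_\xi f(U+\sqrt{1-s^2}\,\xi)-\mu_yf\big|\le e\,s\sqrt q\,\operatorname{sd}_y(f).\tag{5}$$

*Proof.* The case $s=0$ is immediate. Otherwise put $g=f(y+\cdot)-\mu_yf$. The left side of (5) is $|\mathsf T_sg|$ evaluated at the standard Gaussian vector $(U-y)/s$. By the three facts,
$$\|\mathsf T_sg\|_q\le\|\mathsf T_{s\sqrt{q-1}}\,g\|_2\le s\sqrt q\,\|g\|_2 .$$
Apply Markov's inequality to the $q$-th power. ∎

**Lemma 2 (Small shifts).** *If $f$ takes values in $[0,1]$ and $\|y-y'\|\le\theta\le1$, then*
$$|\mu_{y'}f-\mu_yf|\le2\theta\operatorname{sd}_y(f),\qquad \operatorname{sd}_{y'}(f)\le\operatorname{sd}_y(f)+\theta .$$

*Proof.* The likelihood ratio of $\mathcal N(y',I_n)$ to $\mathcal N(y,I_n)$ has variance $e^{\|y-y'\|^2}-1\le4\theta^2$. Cauchy–Schwarz gives the first claim. Apply that claim to $g=(f-\mu_yf)^2$, which takes values in $[0,1]$ and has $\operatorname{sd}_y(g)\le\operatorname{sd}_y(f)$. This yields
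$$\operatorname{sd}_{y'}(f)^2\le\mu_{y'}g\le\operatorname{sd}_y(f)^2+2\theta\operatorname{sd}_y(f).\qquad∎$$

The next lemma completes a martingale to a fixed quadratic variation, a device familiar from martingale central limit theorems.

**Lemma 3 (Padding).** *Let $(\mathcal F_i)_{i=0}^p$ be a filtration. Let $\varphi_i\in\mathbb R^k$ be $\mathcal F_{i-1}$-measurable. Let $\epsilon_i\sim\mathcal N(0,I_n)$ be $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Put*
$$S=\sum\nolimits_{i\le p}\epsilon_i\varphi_i^\top,\qquad \Gamma=\sum\nolimits_{i\le p}\varphi_i\varphi_i^\top .$$
*Let $C\succ\Gamma$ and $\Delta$ be $\mathcal F_p$-measurable, with $\|\Delta(C-\Gamma)^{-1/2}\|_F^2\le K$ for a constant $K$. Given $\mathcal F_p$, let $\Xi\sim\mathcal G(C-\Gamma)$. Then for every fixed $C_0\succ0$ and every measurable $g$ with values in $[0,1]$,*
$$\mathbb E\big[\mathbf 1\{C=C_0\}\,g(S+\Delta+\Xi)\big]\le e^{K/2}\Big(\int g\,d\mathcal G(C_0)\Big)^{1/2}.$$

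*Proof.* Given $\mathcal F_p$, the likelihood ratio of $\Delta+\Xi$ to $\Xi$ has second moment at most $e^K$. By Cauchy–Schwarz, the bound $g^2\le g$ and Jensen's inequality, the left side is at most
$$e^{K/2}\big(\mathbb E[\mathbf 1\{C=C_0\}\,g(S+\Xi)]\big)^{1/2}.$$

Define the predictable vectors $\varphi_i'=\varphi_i\mathbf 1\{\sum_{j\le i}\varphi_j\varphi_j^\top\preceq C_0\}$, and form $S'$ and $\Gamma'$ from them. Then $\Gamma'\preceq C_0$ always. Given $\mathcal F_p$, draw $\Xi'\sim\mathcal G(C_0-\Gamma')$. On $\{C=C_0\}$ we have $S'=S$ and $\Gamma'=\Gamma$, so
$$\mathbb E[\mathbf 1\{C=C_0\}\,g(S+\Xi)]\le\mathbb E\,g(S'+\Xi').$$

For a fixed $n\times k$ matrix $A$, integrating out $\Xi'$ gives
$$\mathbb Ee^{\langle A,S'+\Xi'\rangle}=e^{\frac12\operatorname{tr}(AC_0A^\top)}\;\mathbb E\prod_{i\le p}e^{\langle\epsilon_i,A\varphi_i'\rangle-\frac12\|A\varphi_i'\|^2}.$$
Each factor in the product has conditional mean one. Hence $S'+\Xi'$ has the Laplace transform of $\mathcal G(C_0)$, and so has that law. ∎

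## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

**Rounding.** Put $\psi(z)=\Lambda a(z)$. By (2), $\|\Lambda\|\le4N$. Also $\|a(z)-\Lambda^{-1}\phi(z)\|\le1/(4BN^2)$. It follows that $\|\psi(z)-\phi(z)\|\le1/(BN)$, and that
$$\|W\psi(z)-m(z)\|\le\theta:=\zeta+1/N,\qquad \|a(z)\|_\Lambda+N^{-1/2}\le\varsigma(z).\tag{6}$$

The rounded quantities lie in fixed finite sets:

- The entries of $a(z)$ are multiples of $\eta$ of size at most $B^2$.
- The entries of $\psi(z)$ are multiples of $\eta\lambda/d$ of size at most $2$.
- The entries of $\Lambda$ are multiples of $\lambda/d$ of size at most $4N$.

Each entry therefore takes at most $J\le e^\ell$ values. Note also that $\ell\ge2$.

**Bias.** Let $\epsilon_i=x_i'-m(z_i)$ and $S=\sum_i\epsilon_i\phi_i^\top$. Then
$$X=W\Lambda+S+\Delta,\qquad\Delta=W(G-\Lambda)+\sum\nolimits_i\big(m(z_i)-W\phi_i\big)\phi_i^\top .$$
Since $0\preceq\Lambda-G\preceq\Lambda$ and $\|\Lambda-G\|\le3\lambda$,
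$$\|W(G-\Lambda)\Lambda^{-1/2}\|_F\le B\sqrt{3\lambda d}=\sqrt{3d}.$$
The matrix with rows $\phi_i^\top\Lambda^{-1/2}$ has operator norm at most one. So the second part of $\Delta\Lambda^{-1/2}$ has Frobenius norm at most $\sqrt N\zeta$. Hence
$$\|\Delta\Lambda^{-1/2}\|_F^2\le K:=6d+2N\zeta^2.\tag{7}$$

We apply Lemma 3 with the natural filtration of the earlier episodes, including the algorithm's earlier randomness. The final $\sigma$-field $\mathcal F_p$ contains everything before the current episode.

**Union bound for (a).** Fix possible values $a\ne0$ and $\psi$ such that $s^2:=4\langle a,\psi\rangle\in(0,1/q_1]$. Given $\mathcal F_p$, the matrix $Y_0-X$ has law $\mathcal G(4\Lambda-G)$. On the event $\{\Lambda a=\psi\}$,
$$Y_0a=W\psi+Sa+\Delta a+(Y_0-X)a .$$

Apply Lemma 3 with $k=1$, $\varphi_i=\langle\phi_i,a\rangle$, $C=4\|a\|_\Lambda^2$, $C_0=s^2$ and shift $\Delta a$. Its hypothesis holds because $C-\Gamma\ge\|a\|_\Lambda^2$ and, by (7), $\|\Delta a\|^2\le K\|a\|_\Lambda^2$. Let $g(x)$ indicate that (5) fails for $y=W\psi$, $U=y+x$ and $q=q_1$. By Lemmas 1 and 3,
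$$\mathbb P\big(\Lambda a=\psi\text{ and (5) fails for }U=Y_0a\big)\le e^{(K-q_1)/2}.$$
For $a=0$ we have $\psi=0$, and (5) is trivial. There are at most $e^{2d\ell}$ pairs $(a,\psi)$. The total failure probability is therefore at most $\exp(2d\ell+3d-\frac92d\ell)\le e^{-\ell}$.

**Union bound for (b).** Fix a possible value $\Lambda_0$ of $\Lambda$. Say that the copies *fail* if, for some possible $a$ with $s^2:=\kappa_j\|a\|_{\Lambda_0}^2\le1/q_2$, inequality (5) fails for
$$U=Y_ja,\qquad y=W\Lambda_0a,\qquad q=q_2,\qquad f=F\big(\Lambda_0,(Y_k)_{k\ne j},\cdot\big).$$
Let $g(M)$ be the probability of failure over the splitting noise when $\Lambda=\Lambda_0$ and $Y=W\Lambda_0+M$.

Suppose first that $M\sim\mathcal G(2\Lambda_0)$. Since $\sum_k2/\kappa_k=1$, the terms added to $Y$ in (3) for copies $i$ and $k$ have row cross-covariance $(\kappa_i\mathbf 1\{i=k\}-2)\Lambda_0$. Adding the covariance of $M$ shows that the copies are independent, with $Y_i\sim W\Lambda_0+\mathcal G(\kappa_i\Lambda_0)$. Condition on the copies other than $j$, which fixes $f$. Lemma 1 and a union bound over $a$ give
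$$\int g\,d\mathcal G(2\Lambda_0)\le e^{d\ell-q_2}.$$

In the actual experiment, $Y=W\Lambda+S+\Delta+\Xi$. Apply Lemma 3 with $\varphi_i=\phi_i$, $C=2\Lambda$ and $C_0=2\Lambda_0$. Its hypothesis follows from $2\Lambda-G\succeq\Lambda$ and (7). Summing over at most $e^{d^2\ell}$ values of $\Lambda_0$ bounds the failure probability by
$$\exp\big(d^2\ell+3d+\tfrac12d\ell-\tfrac92d^2\ell\big)\le e^{-\ell}.$$

**Conclusion.** Work outside the failure event. Take $i=1$ and $j=0$ in part (a), and $i=2$ in part (b). Fix $z$. If $w_i(z)=1$ there is nothing to prove, so assume $w_i(z)<1$.

Put $s=\sqrt{\kappa_j}\,\|a(z)\|_\Lambda$ and $\alpha=es\sqrt{q_i}$. The definitions give $\alpha\le\beta_i\|a(z)\|_\Lambda$ and $2\theta\le\beta_iN^{-1/2}$. By (6), $\alpha+2\theta\le w_i(z)<1$. In particular $s\sqrt{q_i}\le1$, so (5) holds at $y=W\psi(z)$. Lemma 2 moves the centre to $m(z)$ and gives, at $z$,
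$$|\hat P_jf-Pf|\le\alpha\big(\operatorname{sd}(f)+\theta\big)+2\theta\operatorname{sd}(f)\le w_i\operatorname{sd}(f)+w_i^2 .\qquad∎$$

### B.2 Regret analysis of DME

The function $L_{h+1}$ is determined by $(\Lambda,Y_{h+1},\dots,Y_H)$. The function $V_{h+1}$ is determined by these together with $Y_0$. By Assumption 2, both are fixed measurable functions of those variables, and $V_{h+1}^\star$ is deterministic. For each episode and step, we can therefore apply:

- Theorem 1(a) to $V_{h+1}^\star$;
- Theorem 1(b) with $j=0$ to $|V_{h+1}^\star-L_{h+1}|$;
- Theorem 1(b) with $j=h$ to $L_{h+1}$, $L_{h+1}^2$, $D_{h+1}$ and $D_{h+1}^2$.

Let $\mathcal E_t$ be the event that all these statements hold in episode $t$. It is determined before that episode's trajectory is generated. The probability that some $\mathcal E_t$ fails is at most $6Ne^{-\ell}\le\delta/2$.

**Lemma 4 (Optimism and size of the bonus).** *On $\mathcal E_t$, we have $L_h\le V_h^\star\le V_h$ for all $h$. Moreover, with $\nu=(P(D_{h+1}^2))^{1/2}$, at every $z=(h,x,u)$,*
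$$0\le Q-r-PV_{h+1}\le2b,\qquad L_h(x)\ge r+PL_{h+1}-4w_2,\tag{8}$$
$$b\le w_1\operatorname{sd}(V_{h+1}^\star)+4w_2\nu+19w_2^2,\qquad b\le18w_2.\tag{9}$$

*Proof.* We use backward induction. The ordering is trivial at step $H+1$. Assume it at step $h+1$ and drop that subscript. Then $D=V-L$ and $0\le V^\star-L\le D$. Hence $\operatorname{sd}(D)$ and $\operatorname{sd}(V^\star-L)$ are at most $\nu$. Writing $s=\operatorname{sd}(L)$, we also get $|s-\operatorname{sd}(V^\star)|\le\nu$.

Since $\operatorname{sd}(L^2)\le2s$ and $\operatorname{sd}(D^2)\le\nu$, the event $\mathcal E_t$ gives
$$|\hat s^2-s^2|\le4w_2s+3w_2^2,\qquad|\hat\nu^2-\nu^2|\le w_2\nu+w_2^2 .$$
Solving these quadratic inequalities yields
$$s-5w_2\le\hat s\le s+2w_2,\qquad\nu-2w_2\le\hat\nu\le\nu+w_2.\tag{10}$$
The upper bounds in (10) give the first part of (9). The second part holds because $\hat s$, $\hat\nu$ and $w_2$ are at most one.

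Next, decompose
$$\hat P_0L+\hat P_hD-PV=(\hat P_0-P)V^\star-(\hat P_0-P)(V^\star-L)+(\hat P_h-P)D .$$
Its absolute value is at most
$$w_1\operatorname{sd}(V^\star)+2w_2\nu+3w_2^2\ \le\ w_1s+3w_2\nu+3w_2^2\ \le\ b,$$
where the last step uses the lower bounds in (10). This proves the first part of (8). It implies $Q\ge r+PV^\star$, and hence $V_h\ge V_h^\star$ because $V_h^\star\le1$.

Finally, $|\hat P_hL-PL|\le2w_2$, so
$$r+PL-4w_2\le r+\hat P_hL-2w_2\le r+PV^\star\le V_h^\star(x).$$
As $V_h^\star(x)\in[0,1]$, maximizing over $u$ and clipping gives $L_h\le V_h^\star$ and the second part of (8). ∎

Define
$$\chi_t=\min\Big\{1,\sum\nolimits_h\varsigma(z_h^t)^2\Big\},\qquad\bar\chi_t=\mathbb E_t\chi_t,$$
where $\varsigma$ is the function used in episode $t$.

**Lemma 5 (Regret of one episode).** *On $\mathcal E_t$,*
$$V_1^\star(x_1)-V_1^{\pi^t}(x_1)\le2\beta_1\sqrt{\bar\chi_tv_t}+360H\beta_2^2\bar\chi_t .$$

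*Proof.* Since $Q\ge0$, we have $V_h(x)\le Q(h,x,\pi_h(x))$. Unrolling (8) along $\pi^t$ gives
$$V_1^\star(x_1)-V_1^{\pi^t}(x_1)\le V_1(x_1)-V_1^{\pi^t}(x_1)\le2\,\mathbb E_t\sum\nolimits_hb(z_h).\tag{11}$$
We bound the three terms in the first part of (9).

*The term $w_2^2$.* Put $\Omega=\mathbb E_t\sum_hw_2(z_h)^2$. The sum is at most both $H$ and $\beta_2^2\sum_h\varsigma(z_h)^2$. Since $\beta_2^2\ge H$, we get $\Omega\le\beta_2^2\bar\chi_t$.

*The term $w_2\nu$.* By (8) and (9), $D_h(x)\le(PD_{h+1}+40w_2)(h,x,\pi_h(x))$. Therefore
$$D_h(x_h)\le40\,\mathbb E_t\Big[\sum\nolimits_{j\ge h}w_2(z_j)\Bigm| x_h\Big].$$
Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_t\,\nu(z_h)^2=\mathbb E_t\,D_{h+1}(x_{h+1})^2\le1600H\Omega .$$
Another application of Cauchy–Schwarz gives $\mathbb E_t\sum_h(w_2\nu)(z_h)\le40H\Omega$.

*The term $w_1\operatorname{sd}(V^\star)$.* If $\sum_h\varsigma(z_h)^2\le1$, apply Cauchy–Schwarz along the trajectory. Otherwise $\chi_t=1$ and the sum of these terms is at most $H$. Taking expectations,
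$$\mathbb E_t\sum\nolimits_h\big(w_1\operatorname{sd}(V_{h+1}^\star)\big)(z_h)\le\beta_1\sqrt{\bar\chi_tv_t}+H\bar\chi_t .$$

Thus (11) is at most $2\beta_1\sqrt{\bar\chi_tv_t}+2H\bar\chi_t+(320H+38)\beta_2^2\bar\chi_t$, which proves the lemma. ∎

**Lemma 6 (Sum of widths).** *With probability at least $1-e^{-\ell}$, $\sum_t\bar\chi_t\le18d\ell$.*

*Proof.* Let $M_t$ be $G+\lambda I$ at the start of episode $t$, and put $\rho_t=\sum_h\|\phi(z_h^t)\|_{M_t^{-1}}^2$. By (2),
$$\chi_t\le2\min\{1,\rho_t\}+8/T\le4\log(1+\rho_t)+8/T .$$
Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we have $1+\rho_t\le\det M_{t+1}/\det M_t$. Hence
$$\sum\nolimits_t\chi_t\le4d\log(1+NB^2)+8\le8d\ell .$$
As $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_te^{\bar\chi_t/2-\chi_t}\le1$. Markov's inequality for the product over $t$ gives $\sum_t\bar\chi_t\le2\sum_t\chi_t+2\ell$ with probability at least $1-e^{-\ell}$. ∎

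**Proof of Theorems 2 and 4.** With probability at least $1-\delta$, all the events $\mathcal E_t$ and the event of Lemma 6 hold. Summing Lemma 5 and applying Cauchy–Schwarz,
$$\mathcal R(T)\le2\beta_1\sqrt{18d\ell\,\mathcal V_T}+6480\,H\beta_2^2\,d\ell .$$
Substituting $\beta_1$ and $\beta_2$ gives both regret bounds.

It remains to show that $v_t\le2$. By Assumption 2, $0\le PV_{h+1}^\star(z_h)\le V_h^\star(x_h)\le1$. Shifting the index in the sum of second moments gives
$$v_t\le\mathbb E_t\sum_h\big[V_h^\star(x_h)^2-(PV_{h+1}^\star(z_h))^2\big]\le2\,\mathbb E_t\sum_h\big[V_h^\star(x_h)-PV_{h+1}^\star(z_h)\big].\tag{12}$$
The last expression telescopes to $2V_1^\star(x_1)\le2$. ∎

### B.3 Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. In both parts, every episode starts at $x_1=0$, and all later states are nonzero almost surely.

**(a)** We embed a linear bandit, in the manner of Dani et al. (2008). Let $k=d-1$ and $\mathcal U=\{\pm k^{-1/2}\}^k$. Write $x^{(1)}$ for the first coordinate of $x$, and set
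$$\phi(0,u)=(u,0),\qquad\phi(x,u)=(0,\operatorname{sign}x^{(1)})\ \text{ for }x\ne0,\qquad r(x,u)=\mathbf 1\{x^{(1)}>0\}/H .$$
The first row of $W$ is $(\vartheta,\sqrt{2\log(4H)})$ and its other rows are zero. Here $\vartheta$ is uniform on $\{\pm\tau\}^k$, with $\tau^2=k/(4T)$. Then $\|\vartheta\|\le1/2$ and $\|W\|\le B$.

From step 2 onwards, the sign of $x^{(1)}$ flips with probability $p\le1/(8H)$ per step, whatever the inputs. So the value of a policy with first input $u$ is a constant plus
$$\Phi(\langle\vartheta,u\rangle)\cdot\frac1H\sum_{j=0}^{H-2}(1-2p)^j .$$
The second factor is at least $3/8$, and $\Phi'\ge1/3$ on $[-1/2,1/2]$. Each coordinate in which $u$ and $\vartheta$ have different signs therefore adds at least $\frac18\cdot2\tau/\sqrt k$ to the regret of the episode.

Only the first transition of an episode depends on $\vartheta$. If two values of $\vartheta$ differ in one coordinate, the laws of the interaction have relative entropy $2T\tau^2/k=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence each coordinate has the wrong sign with probability at least $1/4$ in each episode. Averaging over $\vartheta$,
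$$\mathbb E\mathcal R(T)\ge T\cdot\frac k4\cdot\frac{\tau}{4\sqrt k}=\frac{k\sqrt T}{32}.$$

**(b)** Let $\mathcal U=\{\pm1\}$, $\phi(0,u)=u$, and $\phi(x,u)=0$ for $x\ne0$. Split each $x\in\mathbb R^n$ into blocks $x^{[1]},\dots,x^{[T]}$ of length $T+1$. Draw the blocks of $W\in\mathbb R^n$ independently and uniformly from the unit sphere, so that $\|W\|=\sqrt T$.

Before episode $t$, put $y_t=\sum_{i<t}u_1^i\,(x_2^i)^{[t]}$. Let $p_t$ be the component of $W^{[t]}$ orthogonal to $y_t$. Draw a fresh uniform sign $\sigma_t$ and reveal $\sigma_tp_t$. The reward is zero at step 1 and $\mathbf 1\{\langle\sigma_tp_t,x^{[t]}\rangle>0\}$ at step 2. The first input $u$ then has value $\Phi(u\sigma_t\|p_t\|)$.

Given the earlier episodes, $W^{[t]}$ has density proportional to $\exp\langle\cdot,y_t\rangle$ on the sphere. Indeed, the likelihood factorizes over blocks, and earlier rewards depend only on other blocks, independent signs and observed data. Thus $p_t$ is conditionally symmetric, and $\sigma_t$ remains uniform after $\sigma_tp_t$ is revealed. The expected regret of episode $t$ is therefore $\mathbb E\,\Phi(\|p_t\|)-1/2$.

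We have $\|p_1\|=1$. For $t>1$, the inputs are predictable signs, so $y_t=(t-1)W^{[t]}+\sqrt{t-1}\,g$ with $g$ standard Gaussian and independent of $W$. Split $g$ into its coordinate $g_\parallel$ along $W^{[t]}$ and its orthogonal part $g_\perp$. Then
$$\|p_t\|^2=\frac{\|g_\perp\|^2}{(\sqrt{t-1}+g_\parallel)^2+\|g_\perp\|^2},\qquad\|g_\perp\|^2\sim\chi_T^2 .$$
With probability bounded below by an absolute constant, $|g_\parallel|\le1$ and $\|g_\perp\|^2\ge T/4$. In that case $\|p_t\|^2\ge1/17$. Every episode therefore contributes constant expected regret. ∎

### B.4 Proofs of the corollaries

**Proof of Corollary 1.** If $d>N$, the bound exceeds $T$ and is trivial. Otherwise let $k=\lfloor N/d\rfloor\ge N/(2d)$ and $\varepsilon^2=2/(B^2k)$. Select feature vectors one at a time, each at distance more than $\varepsilon$ from the span of those already selected, for as long as possible.

Suppose that $d$ vectors are selected, with Gram matrix $K_d$. Each successive Schur complement of $I+kB^2K_d$ is at least $1+kB^2\varepsilon^2=3$. Repeating each selected point $k$ times then gives
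$$2\gamma_N\ge\log\det(I+kB^2K_d)\ge d\log3>d,$$
which is a contradiction.

So every feature vector lies within $\varepsilon$ of a known subspace of dimension less than $d$. Project onto this subspace and pad with zero coordinates. Assumption 1 then holds with $\zeta=B\varepsilon$, for which $N\zeta^2\le4d$. Theorem 4 completes the proof. ∎

**Proof of Corollary 2.** For $R>0$, put $\bar c=\min\{c,R\}$ and run DME on $r=(R-\bar c)/(HR)$. Since $\sum_h(c_h-R)_+\le(\sum_hc_h)^2/R$, truncation lowers the expected cost of any policy by at most $V_{\max}/R$.

Let $C_h^\star\ge0$ be the optimal truncated cost-to-go, so that $V_h^\star$ equals a constant minus $C_h^\star/(HR)$. We have $C_h^\star(x_h)-PC_{h+1}^\star(z_h)\le\bar c(z_h)$, and hence
$$C_h^\star(x_h)^2-(PC_{h+1}^\star(z_h))^2\le2\bar c(z_h)\,C_h^\star(x_h).$$
Also, $C_h^\star$ is at most the truncated cost-to-go of $\pi^t$. Applying the first step of (12) to $C^\star$ gives
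$$(HR)^2v_t\le2\,\mathbb E_t\sum_h\bar c(z_h)\sum_{j\ge h}\bar c(z_j)\le2V_{\max}.$$
By Theorem 2, the regret in the original costs is at most
$$O\big(d\ell\sqrt{V_{\max}T}+Rd^3H^3\ell^2\big)+TV_{\max}/R .$$
Choose $R=\ell^{-1}\sqrt{TV_{\max}/(d^3H^3)}$. ∎
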